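# Multivariate Plug-in Bandwidth Selection Uniformly over Projections

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive estimation, bandwidth matrix, dimension reduction, kernel estimator, minimax rate, relative error.

## Abstract

Rates of convergence for bandwidth matrix selectors are usually derived for variables that were fixed before the data were seen. We construct a plug-in selector for the Gaussian kernel whose relative error, with respect to the MISE-optimal unconstrained matrix, is bounded simultaneously over all $d$-dimensional projections of a sample of size $n$ in $\mathbb R^p$. Here $d$ is fixed and $p$ may be as large as a small multiple of $n$. The projected densities are assumed to have supremum, covariance and squared Sobolev norm of order $s>2$ bounded by $L$. The selector uses $L$ but not $s$. For $p>d$ and $L$ large enough its rate is minimax, logarithmic factors included. The rate is $\sqrt{p/n}$ if $s>4+d/4$, and for every $s>2$ it tends to zero exactly when $p=o(n)$. Least squares cross-validation, and the plug-in rule with a common pilot bandwidth of the usual order, break down at much smaller $p$ even for normal data.

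## 1. Introduction

A bandwidth selector is commonly judged by its relative distance from the minimiser of the mean integrated squared error (MISE). Wand and Jones (1994) extended plug-in selection to $d$-variate data. They obtained the relative rates $n^{-5/14}$ for $d=1$ and $n^{-2/(d+4)}$ for $d\ge2$, with a heuristic argument for full matrices. Duong and Hazelton (2005) and Chacón and Duong (2010) developed the theory of full matrix selectors, and Varet, Lacour, Massart and Rivoirard (2019) gave an oracle inequality for one. The rate $n^{-1/2}$ cannot be improved (Hall and Marron, 1991). For sufficiently smooth densities it was attained by Chiu (1991) when $d=1$, and by Wu and Tsai (2004) for diagonal matrices in every dimension.

These results concern one fixed set of $d$ variables. In practice a kernel estimate is often computed from a projection of $p$-dimensional data, found from the same sample by principal components, projection pursuit or visual search. The projected observations are then no longer independent, and the results above do not apply. A statement that covers every way of finding the projection has to hold for all projections at once.

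This article proves the rate theorem in that form, for the Gaussian kernel and unconstrained matrices. Put $x=p\log(n/p)$ and

$$
r=\sqrt{\frac pn}+\min\left\{\Big(\frac xn\Big)^{\frac{s-2}{s}}+\Big(\frac{\sqrt x}{n}\Big)^{\frac{4(s-2)}{4s+d}},\ \ \sqrt x\,n^{-\frac{d}{2d+8}}\right\}. \tag{1.1}
$$

Suppose that $p/n$ is small, and that the projected densities obey a known bound on their supremum, covariance and Sobolev norm of unknown order $s>2$. Then the largest relative error of our selector over all projections has expectation $O(r)$. If $p>d$ and the bound is large enough, no selector has a better worst case order.

The setting of Wand and Jones is $p=d$. For fixed $p$ and $s\ge4$, the rate $r$ is faster than theirs in every dimension. For $d\ge2$ and $s>4+d/4$ it remains faster whenever $p=o(n^{d/(d+4)})$. We do not claim the root $n$ rate for a single density as new. The contribution is the uniformity over projections and its exact cost, for which we know of no earlier result.

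Two difficulties arise. Firstly, a projection can send $p-d+1$ observations to the same point, a form of data piling (Ahn and Marron, 2010; see also Bickel, Kur and Nadler, 2018). This can ruin the double sums used to estimate density functionals, so we downweight observations in overcrowded regions. Secondly, a union bound over projections costs a factor $\log(n/p)$. This factor is unavoidable in the second term of (1.1), but has to be removed from the first.

Several ingredients are borrowed. The frequency cut-off follows Chiu (1991), and it is chosen by the method of Lepski (1990), which Efromovich and Low (1996) and Giné and Nickl (2008) applied to quadratic functionals. Observations in a U-statistic were reweighted, for reasons of privacy, by Chaudhuri, Loh, Pandey and Sarkar (2024). The form of our noise level is familiar from testing at high confidence (Diakonikolas, Gouleakis, Peebles and Price, 2018). The lower bound combines random-sign perturbations (Bickel and Ritov, 1988) with a direction hidden in Gaussian noise (Diakonikolas, Kane and Stewart, 2017).

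Section 2 describes the optimal matrix and Section 3 treats weighted functional estimates. The selector is defined in Section 4. Section 5 contains the upper and lower bounds, Section 6 examines two standard selectors, and Section 7 closes with some remarks.

## 2. Multivariate Kernel Density Estimation

Let $Y_1,\dots,Y_n$ be a sample from a density $f$ on $\mathbb R^d$ with characteristic function $\varphi$. Let $\mathcal F$ be the set of symmetric positive definite $d\times d$ matrices and $K_H$ the $N(0,H)$ density. The kernel estimator is

$$\hat f(z;H)=n^{-1}\sum_{i=1}^n K_H(z-Y_i),\qquad H\in\mathcal F .$$

Throughout, $dt$ denotes Lebesgue measure divided by $(2\pi)^d$. We write $|\cdot|$ for Euclidean length, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. Positive constants $c,C$ may change from line to line and depend only on $d,s,L$.

For $s>2$ and $L\ge1$, let $\mathcal W(s,L)$ be the class of densities with

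$$f\le L,\qquad \operatorname{Cov}(Y_1)\le LI,\qquad \int(1+|t|^2)^s|\varphi(t)|^2dt\le L .$$

Put $h=n^{-1/(d+4)}$ and $H=h^2S$. By Parseval's identity, $h^{-4}\,\mathrm{MISE}\{\hat f(\cdot;h^2S)\}$ equals

$$M_f(S)=(4\pi)^{-d/2}(\det S)^{-1/2}+\int F(t^TSt)|\varphi(t)|^2dt, \tag{2.1}$$

where $F(y)=h^{-4}\{(1-k)^2-k^2/n\}$ and $k=e^{-h^2y/2}$. Differentiation gives $F'(y)=h^{-2}\{k(1-k)+k^2/n\}$, and hence

$$\tfrac12yk^2\le F'(y)\le(1+y)k,\qquad F''(y)=(1-n^{-1})k^2-\tfrac12k. \tag{2.2}$$

For $\kappa>1$ let $\mathcal K=\{S:\kappa^{-1}I\le S\le\kappa I\}$. For a continuously differentiable function $G$ on $\mathcal K$, let $[G]$ be the largest absolute value of an entry of the gradient matrix $\nabla G(S)$ over $S\in\mathcal K$.

**Lemma 1.** *There is $\kappa=\kappa(d,L)$ such that the following holds for $n\ge n_0(d,s,L)$ and all $f\in\mathcal W(s,L)$. The function $M_f$ has a unique minimiser $S_f$ over $\mathcal F$. It is interior to $\mathcal K$, and*

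$$c\|S-S_f\|\le\|\nabla M_f(S)\|\le C\|S-S_f\|,\qquad S\in\mathcal K. \tag{2.3}$$

*If $\hat S$ minimises $G$ over $\mathcal K$, then*

$$\|\hat S-S_f\|\le C[G-M_f]. \tag{2.4}$$

*Proof.* We have $M_f(I)\le1+L$. The covariance bound gives $|\varphi(t)|^2\ge1-L|t|^2$. Restricting the squared bias integral to $|t|^2\le1/(2L)$ therefore yields

$$M_f(S)\ge(4\pi)^{-d/2}(\det S)^{-1/2}+c\min(h^{-2},\|S\|)^2-L,$$

with $c=c(d,L)$. For large $n$, the inequality $M_f(S)\le1+L$ thus bounds $\|S\|$ above and $\det S$ below. So minimisers exist, and all are interior to $\mathcal K$ for a suitable $\kappa$.

The Hessian of $(\det S)^{-1/2}$ is uniformly positive definite and bounded on $\mathcal K$. The second derivative of the integral in (2.1) in a direction $V$ is $\int F''(t^TSt)(t^TVt)^2|\varphi|^2dt$. By (2.2), $|F''|\le1$, and $F''(y)\ge0$ when $h^2y\le1$ and $n\ge6$. This derivative therefore lies between $-Ch^{2s-4}\|V\|^2$ and $L\|V\|^2$.

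For large $n$, the eigenvalues of the Hessian of $M_f$ consequently lie in $[c,C]$ on the convex set $\mathcal K$. Uniqueness and (2.3) follow. Finally,

$$c\|\hat S-S_f\|^2\le M_f(\hat S)-M_f(S_f)\le(M_f-G)(\hat S)-(M_f-G)(S_f)\le C[G-M_f]\,\|\hat S-S_f\|.\qquad\square$$

The MISE-optimal matrix is $H_f=h^2S_f$. The relative error of a matrix $H$ is

$$\operatorname{re}(H,f)=\|H_f^{-1/2}HH_f^{-1/2}-I\|,$$

which is within a factor $\kappa$ of $\|h^{-2}H-S_f\|$.

By (2.4), it suffices to estimate the functionals $\int w|\varphi|^2dt$, where $w=w_S(t)$ is an entry of $F'(t^TSt)tt^T$. Each $w$ is real and even, and for $S,S'\in\mathcal K$,

$$|w_S(t)|\le C(1+|t|^2)^2e^{-ch^2|t|^2},\qquad |w_S(t)-w_{S'}(t)|\le|t|^4\|S-S'\|. \tag{2.5}$$

The constants here do not depend on $s$. These functionals play the part that the fourth order $\psi_{\mathbf m}$ functionals play for the asymptotic MISE.

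## 3. Weighted Estimation of Density Functionals

In this section and the next, constants depend only on $d$ and $L$, and $n/p$ exceeds a large constant. Put

$$m=\lfloor n/2\rfloor,\qquad b=\max\{p/n,\ n^{-1/(d+1)}\},\qquad \mathcal T=\{1,2,4,\dots\}\cap[1,1/b].$$

Given $Y_1,\dots,Y_m\in\mathbb R^d$, define the weights

$$\omega_i=\min\Big\{1,\frac{16\cdot5^dL}{\hat g(Y_i)}\Big\},\qquad \hat g(z)=\frac1{mb^d}\sum_{j=1}^m\Big(2-\frac{|z-Y_j|_\infty}{b}\Big)_+ . \tag{3.1}$$

Let $\tilde Q=m^{-1}\sum_j\omega_j\delta_{Y_j}$ and $\tilde\varphi(t)=m^{-1}\sum_j\omega_je^{\mathrm it^TY_j}$. Write $Q$ for the law of $Y_1$, $Q_m$ for the unweighted empirical measure, and $Qu$ for $\int u\,dQ$.

We use three standard facts about independent, identically distributed observations (Ledoux and Talagrand, 1991; Boucheron, Lugosi and Massart, 2013). Let $D=\sup_g|(Q_m-Q)g|$, where $g$ ranges over a separable class with $|g|\le\ell$ and $Qg^2\le\sigma^2$.

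* **(E1)** Talagrand's inequality: $D\le2ED+C(\sigma\sqrt{y/m}+\ell y/m)$ with probability at least $1-e^{-y}$.
* **(E2)** For a class of at most $N$ functions, $N\ge2$, Bernstein's inequality gives $ED\le C\{\sigma\sqrt{(\log N)/m}+\ell(\log N)/m\}$.
* **(E3)** Symmetrisation and contraction: if $\tau$ is 1-Lipschitz with $\tau(0)=0$, and the $\varepsilon_i$ are independent random signs, then $E\sup_g|(Q_m-Q)\tau(g)|\le4E\sup_g|m^{-1}\sum_i\varepsilon_ig(Y_i)|$. Boundedness is not needed here.

Let $\mathcal B_T$ be the space of real $L^2$ functions whose Fourier transform vanishes outside $\{|t|\le T\}$.

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be independent with density $f\le L$. Let $y\ge1$, $T\le1/b$ and $u\in\mathcal B_T$. Each of the following holds with probability at least $1-Ce^{-y}$:*

$$\text{(a)}\ \ 1-\tilde Q1\le\frac{Cy}n,\qquad \text{(b)}\ \ |(\tilde Q-Q)u|\le C\|u\|\sqrt{\frac yn},\qquad \text{(c)}\ \ \int_{|t|\le T}|\tilde\varphi-\varphi|^2dt\le C\,\frac{T^d+y}n .$$

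*Proof.* Partition $\mathbb R^d$ into a grid of cubes of side $b$. Each has expected count at most $\mu=Lmb^d$. Call a cube heavy if its count exceeds $8\mu$, and let $V$ be the number of observations in heavy cubes.

If $\omega_i<1$, then the fullest cube in the block of $5^d$ cubes centred on that of $Y_i$ is heavy. It contains at least as many points as the cube of $Y_i$, and it belongs to only $5^d$ blocks. Hence $1-\tilde Q1\le5^dV/m$.

The count $V$ cannot decrease when points are added. Replacing $m$ by a Poisson variable with mean $m$ therefore reduces $\Pr(V>y)$ by a factor of at most two, and it makes the cube counts independent. If $N$ is Poisson with mean $\nu\le\mu$, then

$$E\exp(N1_{N>8\mu})\le1+e^{-8\mu}E(Ne^{2N})\le1+8\nu e^{-\mu}.$$

Thus $\Pr(V>y)\le2\exp(8me^{-\mu}-y)\le Ce^{-y}$, because $\mu\ge cn^{1/(d+1)}$. This proves (a).

By (3.1), every cube of the grid has $\tilde Q$-mass at most $Cb^d$. Let $\chi$ be a fixed Schwartz function whose Fourier transform equals one on the unit ball, and put $\chi_b=b^{-d}\chi(\cdot/b)$. For $u\in\mathcal B_T$ we have $u=u*\chi_b$, so $u^2\le C\,u^2*|\chi_b|$. Summing over cubes gives $\sup_z\int|\chi_b(z'-z)|\,d\tilde Q(z')\le C$. Consequently $\tilde Qu^2\le C\|u\|^2$ for every sample. Also $Qu^2\le L\|u\|^2$.

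Now let $\|u\|\le1$, put $\ell=\sqrt{n/y}$, and let $\tau$ be truncation to $[-\ell,\ell]$. Since $|u-\tau(u)|\le u^2/\ell$,

$$|(\tilde Q-Q)u|\le|(Q_m-Q)\tau(u)|+\ell(1-\tilde Q1)+C/\ell. \tag{3.2}$$

On the event in (a), the last two terms are at most $C\sqrt{y/n}$. Applying (E1) to the single function $\tau(u)$ proves (b).

The square root of the integral in (c) is the supremum of the left side of (3.2) over the unit ball of $\mathcal B_T$. By (E3) and the Cauchy–Schwarz inequality,

$$E\sup_u|(Q_m-Q)\tau(u)|\le4E\Big(\int_{|t|\le T}\Big|m^{-1}\sum_j\varepsilon_je^{\mathrm it^TY_j}\Big|^2dt\Big)^{1/2}\le C\sqrt{T^d/n}.$$

Another application of (E1) proves (c). $\square$

We now introduce projections. Let $X_1,\dots,X_n$ be a sample from a law $P$ on $\mathbb R^p$ with $\operatorname{Cov}(X_1)\le LI$. For a $d\times p$ matrix $A$, let $f_A$ be the density of $AX_1$ when it exists, and put

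$$\mathcal A_s=\{A:\ \|A\|\le1,\ f_A\in\mathcal W(s,L)\}.$$

Apply (3.1) separately to $AX_1,\dots,AX_m$ and to $AX_{m+1},\dots,AX_{2m}$. This gives $\tilde Q_a$ and $\tilde\varphi_a$ for $a=1,2$. Put $Z_a=\tilde\varphi_a-\varphi$, where $\varphi=\varphi_A$ is the characteristic function of $f_A$. For a bounded symmetric set $J$,

$$\int_Jw\,\tilde\varphi_1\overline{\tilde\varphi_2}\,dt=\int_Jw|\varphi|^2dt+\int_Jw\bar\varphi\,(Z_1+Z_2)\,dt+\int_JwZ_1\bar Z_2\,dt. \tag{3.3}$$

The size of the last term is described by

$$\lambda(T)=n^{-1}\bar T^4\big(\sqrt{x\bar T^d}+x\big),\qquad \bar T=\min(T,1/h).$$

**Lemma 3.** *There is an event $\Omega$ of probability at least $1-Cp/n$ on which*

$$1-\tilde Q_a1\le Cx/n, \tag{3.4}$$

$$\Big|\int_Jw\bar\varphi Z_a\,dt\Big|\le C\sqrt{\frac xn}\Big(\int_Jw^2|\varphi|^2dt\Big)^{1/2}+\frac{Cx}n, \tag{3.5}$$

$$\Big|\int_JwZ_1\bar Z_2\,dt\Big|\le C\lambda(T'). \tag{3.6}$$

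*These hold simultaneously for $a=1,2$, all $(A,S)\in\mathcal A_s\times\mathcal K$, all entries $w=w_S$, and all bands $J=\{T<|t|\le T'\}$ with $T\in\{0\}\cup\mathcal T$ and $T'\in\mathcal T$.*

*Proof.* All these quantities are translation invariant, so assume $EX_1=0$. Give $\mathcal A_s\times\mathcal K$ the distance $\|A-A'\|+\|S-S'\|$. By comparison of volumes, for $0<\eta\le1$ it contains an $\eta$-net with at most

$$\exp\{Cp\log(2/\eta)\} \tag{3.7}$$

points. Take $\eta=(p/n)^{B}$, with $B=B(d,L)$ chosen below. The net then has at most $e^{Cx}$ points.

Fix a point of the net and let $y=C'x$. Lemma 2(a) gives (3.4). Lemma 2(b), with $u(z)=\int_Jw\bar\varphi e^{\mathrm it^Tz}dt$, gives (3.5). Conditionally on the second half of the sample, Lemma 2(b) also bounds the left side of (3.6) by $C\sqrt{x/n}\,(\int_Jw^2|Z_2|^2dt)^{1/2}$. Splitting into dyadic shells and using (2.5) and Lemma 2(c),

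$$\int_Jw^2|Z_2|^2dt\le C\sum_{R\in\mathcal T,\,R\le T'}R^8e^{-ch^2R^2}\,\frac{R^d+x}n\le C\,\frac nx\,\lambda(T')^2 .$$

This gives (3.6). For $C'$ large, a union bound shows that all three inequalities hold throughout the net, except with probability $Ce^{-x}\le Cp/n$.

To pass from the net to all points, put $\Gamma=\sup_{\|V\|\le1}m^{-1}\sum_{i\le2m}|VX_i|$, where $V$ ranges over $d\times p$ matrices. Bound $|VX_i|$ by the sum of the absolute values of its coordinates and use (E3). This gives

$$E\Gamma\le C+CE\Big|m^{-1}\sum_{i\le2m}\varepsilon_iX_i\Big|\le C(1+\sqrt{p/n})\le C.$$

Hence $\Gamma\le n/p$ except with probability $Cp/n$.

Suppose $(A,S)$ moves by at most $\eta$. The functions $v\mapsto\min(1,1/v)$ and $z\mapsto(2-|z|_\infty)_+$ are 1-Lipschitz, so the mean absolute change in the weights is at most $Cb^{-d-1}\Gamma\eta$. Thus $\tilde\varphi_a(t)$ changes by at most $C(b^{-d-1}+|t|)\Gamma\eta$, while $\varphi(t)$ changes by at most $C|t|\eta$.

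Only frequencies $|t|\le1/b\le n/p$ occur. By (2.5), when $\Gamma\le n/p$ each side of (3.4)–(3.6) changes by at most $(n/p)^C\eta$, with an exponent not depending on $B$. Choose $B$ so that this is at most $p/n$. Since $p/n\le x/n\le\lambda(T')$, the lemma follows. $\square$

## 4. A Plug-in Bandwidth Selection Strategy

For $T\in\mathcal T$, we estimate (2.1) by

$$\hat M_T(S)=(4\pi)^{-d/2}(\det S)^{-1/2}+\int_{|t|\le T}F(t^TSt)\,\tilde\varphi_1(t)\overline{\tilde\varphi_2(t)}\,dt.$$

The integral is real. It is a weighted double sum over the projected observations, and $1/T$ acts as the pilot bandwidth.

Let $T<T'$ belong to $\mathcal T$, let $J=\{T<|t|\le T'\}$, and let $A\in\mathcal A_s$. By (2.5),

$$\int_J|w||\varphi|^2dt\le CT^{4-2s},\qquad \sup_J|w|\le C\min(T',1/h)^4 .$$

The right side of (3.5) is therefore at most $C\{\lambda(T')T^{4-2s}\}^{1/2}+C\lambda(T')$. By (3.3) and (3.6), there is $C_1=C_1(d,L)$ such that, on $\Omega$,

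$$[\hat M_{T'}-\hat M_T]\le C_1\{\lambda(T')+T^{4-2s}\}. \tag{4.1}$$

The selector for the projection $A$ is obtained in three steps.

1. Compute the weights (3.1) in each half of the projected sample.
2. Let $\hat T$ be the smallest $T\in\mathcal T$ such that $[\hat M_{T'}-\hat M_T]\le2C_1\lambda(T')$ for all larger $T'\in\mathcal T$.
3. Put $\hat H_A=h^2\hat S$, where $\hat S$ minimises $\hat M_{\hat T}$ over $\mathcal K$.

The rule uses only the projected data and the numbers $n,p,d,L$.

## 5. Theoretical Performance

Expectations of suprema are understood as outer expectations where necessary. Recall the rate $r$ from (1.1).

**Theorem 1.** *Let $d\ge1$, $s>2$ and $L\ge1$. There are $c_0,C>0$, depending only on $d,s,L$, with the following property. If $d\le p\le c_0n$ and $P$ is any law on $\mathbb R^p$ with covariance at most $LI$, then*

$$E\sup_{A\in\mathcal A_s}\operatorname{re}(\hat H_A,f_A)\le Cr .$$

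In particular, $E\operatorname{re}(\hat H_{\hat A},f_{\hat A})\le Cr$ for every data-dependent choice $\hat A\in\mathcal A_s$. If $s>4+d/4$, both exponents $(s-2)/s$ and $4(s-2)/(4s+d)$ exceed $1/2$, so that $r\asymp\sqrt{p/n}$.

Let $\mathcal O$ be the set of $d\times p$ matrices with orthonormal rows. Let $\mathcal P$ be the class of laws for which $f_A\in\mathcal W(s,L)$ for every $A\in\mathcal O$. Such laws have covariance at most $LI$, so Theorem 1 applies to them.

**Theorem 2.** *Let $d\ge1$, $s>2$ and $L\ge L_0(d,s)$. There are $c_0,c>0$, depending only on $d,s,L$, such that for $d<p\le c_0n$,*

$$\inf_{\tilde H}\ \sup_{P\in\mathcal P}\ E\sup_{A\in\mathcal O}\operatorname{re}(\tilde H_A,f_A)\ge cr .$$

*The infimum is over all selectors, including those that use $s$ and the whole $p$-dimensional sample. If $p>c_0n$ and $n$ is large, the left side is at least $c$.*

Thus uniformly consistent selection over $\mathcal P$ is possible if and only if $p=o(n)$.

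Both proofs use the same frequency. Let $T_*$ be the largest $T\le1/h$ with $\lambda(T)\le T^{4-2s}$. Then

$$T_*\asymp\min\big\{(n/x)^{1/(2s)},\ (n/\sqrt x)^{2/(4s+d)},\ 1/h\big\}.$$

Either $\lambda(T_*)=T_*^{4-2s}$, or $T_*=1/h$. Also $\lambda$ is nondecreasing, $\lambda(T_*)\le1$, and $\lambda(1/h)=\sqrt{xh^d}+xh^d$. For $c_0$ small it follows that

$$r\asymp\sqrt{p/n}+\lambda(T_*),\qquad (n/p)^c\le T_*\le(n/p)^{1/4}. \tag{5.1}$$

*Proof of Theorem 1.* Assume $EX_1=0$. The relative error is bounded, so the complement of $\Omega$ contributes at most $Cp/n$. By (2.4), it suffices to bound $[\hat M_{\hat T}-M_{f_A}]$ on $\Omega$.

*The cut-off.* If $T_*<1/h$, let $T_0$ be the smallest power of two that is at least $T_*$. It belongs to $\mathcal T$ by (5.1), and (4.1) gives $\hat T\le T_0$.

If $T_*=1/h$, let $T_0=\max\mathcal T$, so that again $\hat T\le T_0$. In this case $n/p\ge h^{-4}$ by (5.1), and hence $hT_0\ge n^c$.

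In both cases $T_0\ge T_*$, $\lambda(T_0)\le C\lambda(T_*)$, and

$$\int_{|t|>T_0}|w||\varphi|^2dt\le CT_0^{4-2s}e^{-ch^2T_0^2}\le C\lambda(T_*).$$

The definition of $\hat T$ gives $[\hat M_{\hat T}-\hat M_{T_0}]\le2C_1\lambda(T_0)$. Together with (3.3) and (3.6), this yields

$$[\hat M_{\hat T}-M_{f_A}]\le C\lambda(T_*)+2\max_{a,w}\ \sup_{S\in\mathcal K}\Big|\int_{|t|\le T_0}w\bar\varphi Z_a\,dt\Big|. \tag{5.2}$$

*The last term when $s\le4$.* By (2.5), $\int_{|t|\le T_0}w^2|\varphi|^2dt\le CT_*^{8-2s}$. So (3.5) bounds the last term of (5.2) by $CT_*^{4-s}\sqrt{x/n}+Cx/n$. If $T_*<1/h$, then

$$T_*^{4-s}\sqrt{x/n}\le T_*^{4-2s}+T_*^4x/n\le2\lambda(T_*).$$

If $T_*=1/h$, the left side equals $\sqrt{xh^d}\,h^{s-2}\le\lambda(T_*)$. This proves the theorem for $s\le4$.

*The last term when $s>4$.* Let $2^q$ be the largest power of two not exceeding $\min\{T_*,(n/p)^{1/(2d)}\}$. Then $2^q\ge(n/p)^c$. By (3.5), the band $2^q<|t|\le T_0$ contributes at most

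$$C2^{-q(s-4)}\sqrt{x/n}+Cx/n\le C\sqrt{p/n}.$$

For the remaining frequencies we use chaining. For $\theta=(A,S)$ and $j\ge0$, define a real function on $\mathbb R^p$ by

$$u_{j,\theta}(\xi)=\int_{|t|\le2^j}w_S(t)\overline{\varphi_A(t)}\,e^{\mathrm it^TA\xi}dt,$$

and put $u_{-1,\theta}=0$. From (2.5) and $f_A\in\mathcal W(s,L)$ we obtain

$$\sup_\xi|u_{j,\theta}(\xi)|\le C2^{jd/2},\qquad \|u_{j,\theta}-u_{j-1,\theta}\|_{L^2(P)}\le C2^{-j(s-4)}.$$

If $\theta'=(A',S')$ is within distance $\eta$ of $\theta$, then

$$|u_{j,\theta}(\xi)-u_{j,\theta'}(\xi)|\le C2^{(d+5)j}\{\eta+|(A-A')\xi|\}. \tag{5.3}$$

Let $P_m$ be the empirical measure of the $a$th half of the $X_i$. By (3.4), the integral $\int_{|t|\le2^q}w\bar\varphi Z_a\,dt$ differs from $(P_m-P)u_{q,\theta}$ by at most $C2^{qd/2}x/n\le C\sqrt{p/n}$.

Choose a constant $B\ge d+1+s$ so large that $2^{(d+5-B)q}\le p/n$. Let $\theta_j$ be a point nearest to $\theta$ in a $2^{-Bj}$-net of $\mathcal A_s\times\mathcal K$. Put $v_j=u_{j,\theta_j}$ and $v_{-1}=0$.

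Since $E|(A-A')X_1|^2\le dL\|A-A'\|^2$, inequality (5.3) gives $\|v_j-v_{j-1}\|_{L^2(P)}\le C2^{-j(s-4)}$. By (3.7), there are at most $e^{Cp(j+1)}$ such increments as $\theta$ varies. Inequality (5.3) also gives

$$|(P_m-P)(u_{q,\theta}-v_q)|\le C(1+\Gamma)p/n .$$

Applying (E2) at each level, we conclude that

$$E\sup_\theta|(P_m-P)u_{q,\theta}|\le C\sum_{j=0}^q\Big\{2^{-j(s-4)}\sqrt{\frac{p(j+1)}n}+2^{jd/2}\,\frac{p(j+1)}n\Big\}+\frac{Cp}n\le C\sqrt{\frac pn}.$$

The theorem now follows from (5.1) and (5.2). $\square$

*Proof of Theorem 2.* We use the following testing bound (Tsybakov, 2009, Proposition 2.3 and the proof of Theorem 2.5). If $N\ge2$ and the Kullback–Leibler divergences satisfy

$$\mathrm{KL}(\Pi_l,\Pi_0)\le\tfrac1{10}\log N,\qquad l=1,\dots,N, \tag{5.4}$$

then every rule for choosing among $\Pi_0,\dots,\Pi_N$ errs with probability at least $1/10$ under one of them.

Each $\Pi_l$ will be the average of $P^n$ over a finite group of laws in $\mathcal P$. Group zero consists of $P_0=N(0,I_p)$ alone. Suppose that, for any two laws in different groups, the matrices $S_{f_A}$ differ by at least $\delta$ for some $A\in\mathcal O$. If $h^{-2}\tilde H_A$ is at distance less than $\delta/2$ from $S_{f_A}$ at all these finitely many $A$, then it identifies the group. So (5.4) implies a lower bound $c\delta$.

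*Directions.* Let $T\ge16$. The unit ball of $\mathbb R^{p-d}$ contains $N\ge(\sqrt T/2)^{p-d}$ points $y_l$ at mutual distances at least $2/\sqrt T$. Put

$$u_l=(1+|y_l|^2)^{-1/2}(0_{d-1},1,y_l)\in\mathbb R^p .$$

Lagrange's identity gives

$$1-(u_l^Tu_k)^2\ge|y_l-y_k|^2/4\ge1/T,\qquad k\ne l. \tag{5.5}$$

Let $U_l\in\mathcal O$ have rows $u_l,e_1,\dots,e_{d-1}$, where the $e_i$ are coordinate vectors. Note that $p-d\ge p/(d+1)$. Write $f_0$ for the $N(0,I_d)$ density.

*The term $\sqrt{p/n}$.* Take $T=16$. Let group $l$ consist of $N(0,I_p+\vartheta u_lu_l^T)$, where $\vartheta=c_1\min(1,\sqrt{p/n})$ and $c_1\le1$. These laws belong to $\mathcal P$ if $L_0$ is large. The divergence in (5.4) is at most $n\vartheta^2/4$, so (5.4) holds for small $c_1$.

By linear equivariance and uniqueness of the optimal matrix, a normal density in $\mathcal W(s,L)$ with covariance $\Sigma$ has $S_f=s_n\Sigma$, for a scalar $s_n\ge1/\kappa$ not depending on $\Sigma$. At $A=U_l$, the first diagonal entry of $S_{f_A}$ is $s_n(1+\vartheta)$ in group $l$. By (5.5), it is at most $s_n(1+15\vartheta/16)$ in every other group. This gives the lower bound $c\min(1,\sqrt{p/n})$, and with it the last assertion of the theorem.

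*The term $\lambda(T_*)$.* Take $T=\lfloor T_*\rfloor$ and

$$\rho^2=c_2T^{-4}\lambda(T)=c_2(\sqrt{xT^d}+x)/n,\qquad c_2\le1.$$

Then $\rho T^s\le1$. By (5.1), for small $c_0$ the integer $T$ is as large as we wish, and $\log N\ge cx$.

Fix a nonzero smooth $\chi$ with compact support in $(0,1)^d$ and $|\partial_1\chi|\le1$. For signs $\sigma=(\sigma_\alpha)$ indexed by $\alpha\in\{0,\dots,T-1\}^d$, put

$$\tilde g_\sigma(z)=\sum_\alpha\sigma_\alpha\{\chi(Tz-\alpha)+\chi(-Tz-\alpha)\},\qquad g_\sigma=T^{-1}\partial_1\tilde g_\sigma .$$

The summands have disjoint supports. The function $g_\sigma$ is odd and bounded by one, and the derivatives of order $j$ of $g_\sigma$ and $\tilde g_\sigma$ are $O(T^j)$. Let group $l$ consist of the laws $P_{l,\sigma}$ with density $1+\rho g_\sigma(U_l\xi)$ relative to $P_0$.

We first check that these laws belong to $\mathcal P$. For $A\in\mathcal O$, the projected density is $f_A=f_0+\Delta$, where $\Delta=\rho f_0G$ and

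$$G(z)=Eg_\sigma\{Vz+(I-VV^T)^{1/2}\zeta\},\qquad V=U_lA^T,\quad\zeta\sim N(0,I_d).$$

The function $G$ is odd and bounded by one. Since $\|V\|\le1$, its derivatives of order $j$ are $O(T^j)$. The Sobolev norm of $\Delta$ of order $j$ is therefore $O(\rho T^j)$ for integer $j$, and by Hölder's inequality also for $j=s$. In addition $f_A\le2$, and $f_A$ has second moment matrix $I$. Hence $P_{l,\sigma}\in\mathcal P$ for $L\ge L_0(d,s)$.

Next we show that the groups are separated. Because $\Delta$ is odd, its Fourier transform $\hat\Delta$ is purely imaginary, and so $|\varphi_A|^2=e^{-|t|^2}+|\hat\Delta|^2$. Since $\nabla M_{f_0}(S_{f_0})=0$,

$$\nabla M_{f_A}(S_{f_0})=\int F'(t^TS_{f_0}t)\,tt^T|\hat\Delta|^2dt.$$

This matrix is positive semidefinite. Taking its trace and using (2.3),

$$\|S_{f_A}-S_{f_0}\|\asymp\int F'(t^TS_{f_0}t)\,|t|^2|\hat\Delta|^2dt. \tag{5.6}$$

If $A=U_l$, then $G=g_\sigma$, and for large $T$,

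$$\|\partial_1^2\Delta\|\ge\rho(\|f_0\,\partial_1^2g_\sigma\|-CT)\ge c\rho T^2.$$

The Sobolev bound of order three gives $\int_{|t|>RT}|t|^4|\hat\Delta|^2dt\le C\rho^2T^4/R^2$. For a large constant $R$, therefore, $\int_{|t|\le RT}|t|^4|\hat\Delta|^2dt\ge c\rho^2T^4$. Since $hT\le1$, (2.2) and (5.6) give

$$\|S_{f_A}-S_{f_0}\|\ge c\rho^2T^4 .$$

If $A=U_k$ with $k\ne l$, then $V=\operatorname{diag}(\gamma,1,\dots,1)$, with $1-\gamma^2\ge1/T$ by (5.5). Gaussian integration by parts gives

$$G(z)=\frac{E\{\zeta_1\,\tilde g_\sigma(\gamma z_1+\sqrt{1-\gamma^2}\,\zeta_1,z_2,\dots,z_d)\}}{T\sqrt{1-\gamma^2}} .$$

Thus $G$ and its derivatives up to order two are $O(T^{3/2})$, and (5.6) is at most $C\rho^2T^3$. For large $T$, the groups are therefore separated by $\delta=c\rho^2T^4$.

It remains to verify (5.4). The summands of $g_\sigma$ are orthogonal in $L^2(f_0)$, with squared norms $a_\alpha\le T^{-d}$. With $\sigma,\sigma'$ independent and uniformly distributed,

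$$\mathrm{KL}(\Pi_l,\Pi_0)\le\log\int\Big(\frac{d\Pi_l}{d\Pi_0}\Big)^2d\Pi_0=\log E\Big(1+\rho^2\sum_\alpha\sigma_\alpha\sigma'_\alpha a_\alpha\Big)^n\le\sum_\alpha\log\cosh(n\rho^2a_\alpha).$$

The right side is at most $\min(n\rho^2,n^2\rho^4T^{-d})\le4c_2x$, as one sees by treating $x\ge T^d$ and $x<T^d$ separately. Since $\log N\ge cx$, (5.4) holds for small $c_2$. We obtain the lower bound $c\rho^2T^4\ge c\lambda(T_*)$, and (5.1) completes the proof. $\square$

## 6. Performance of Standard Selectors

Least squares cross-validation minimises

$$\mathrm{CV}(H)=\|\hat f(\cdot;H)\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_H(Y_i-Y_j).$$

The plug-in rule of Wand and Jones (1994), with the Gaussian kernel and a common pilot bandwidth $a$, selects the minimiser $\hat H^{\rm PI}$ of $v(H)+\frac14\hat\Psi(H)$. Here

$$v(H)=n^{-1}(4\pi)^{-d/2}(\det H)^{-1/2},\qquad\hat\Psi(H)=\int(t^THt)^2e^{-a^2|t|^2/2}|\hat\varphi(t)|^2dt,$$

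and $\hat\varphi$ is the empirical characteristic function. We take $a$ nonrandom and of order $n^{-1/(d+6)}$, the order given by their formula (3.3).

**Proposition 3.** *Let $P=N(0,I_p)$ with $d\le p\le n/2$, and put $k=p-d+1$. There is a data-dependent $\hat A\in\mathcal O$ such that the following hold for the observations $Y_i=\hat AX_i$.*

*(a) If $k(k-1)\ge n$, then $\mathrm{CV}$ is unbounded below.*

*(b) If $p/n^{(d+8)/(2d+12)}\to\infty$, then $\Pr\{\operatorname{re}(\hat H^{\rm PI},f_{\hat A})\le1/2\}\to0$.*

*Proof.* Using only $X_1,\dots,X_k$, choose the rows of $\hat A$ orthogonal to $X_2-X_1,\dots,X_k-X_1$. Then $Y_1=\dots=Y_k$, while the remaining $Y_i$ are independent and standard normal.

Let $\nu\ge k(k-1)$ be the number of tied ordered pairs. As $\epsilon\to0$,

$$(4\pi\epsilon)^{d/2}\,\mathrm{CV}(\epsilon I)\to\frac1n+\frac{\nu}{n(n-1)}\Big(1-\frac1n-2^{1+d/2}\Big).$$

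The limit is negative when $\nu\ge n$, which proves (a).

For (b), note that $E|n^{-1}\sum_{j>k}e^{\mathrm it^TY_j}|^2\le e^{-|t|^2}+1/n$ and $a^{-d-4}/n\to0$. Minkowski's inequality gives

$$\hat\Psi(I)^{1/2}\ge c\,(k/n)\,a^{-(d+4)/2}-O_p(1),$$

which tends to infinity in probability. Stationarity under rescaling of $\hat H^{\rm PI}$ gives $\hat\Psi(\hat H^{\rm PI})=d\,v(\hat H^{\rm PI})$. If the relative error is at most $1/2$, then $\hat H^{\rm PI}\ge ch^2I$, and this identity forces $\hat\Psi(I)\le C$. $\square$

For the same data, the selector of Section 4 has uniform error of order $\sqrt{p/n}$ whenever $p\le c_0n$.

## 7. Conclusion

Over the classes considered here, a weighted plug-in rule selects the full bandwidth matrix for every projection at the best possible uniform rate, whenever $d<p\le c_0n$. Since Theorem 2 allows the selector to know $s$, ignorance of the smoothness costs only a constant factor. This differs from the estimation of a single quadratic functional, where adaptation at low smoothness costs a logarithmic factor (Efromovich and Low, 1996).

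The results are for the Gaussian kernel, fixed $d$ and a known bound $L$. The constants in the rule have not been tuned for practical sample sizes, and no simulations are reported. Finally, the target at a selected projection is the MISE-optimal matrix for its population density. The effect of the search on the realised error of the density estimate is a separate question, which we have not treated.
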